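# A Short Proof of Fast Local Convergence for a Line Search Filter Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wächter and Biegler showed that their line search filter method with second order corrections eventually takes full steps and converges superlinearly on equality constrained problems. Their theorem assumes convergence to a regular, second order sufficient solution, sufficiently accurate Hessian approximations and corrections, and no recourse to restoration for ill-conditioning near feasibility. A short, self-contained proof of this theorem is presented. It uses no penalty function, only Taylor expansions and an induction on the distance to the solution. The proof also relaxes the condition $s_f>2s_\theta$ on the switching exponents to $s_f>s_\theta$. The matrices that define the corrections are taken to be bounded, as is tacit in the original proof, and an example shows that this cannot simply be omitted.

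**Keywords:** nonlinear programming – filter method – line search – superlinear convergence – Maratos effect – second order correction

## 1 Introduction

The filter methods of Fletcher and Leyffer [6] judge a trial point by comparing its objective value and constraint violation with those of earlier iterates. A Newton step can make both quantities worse arbitrarily close to a solution, which is the Maratos effect [8]. Wächter and Biegler developed a globally convergent line search filter method [11]. They then proved [12, Theorem 1] that second order correction steps remove the Maratos effect, under the conditions listed as Assumptions L below.

The difficulty in that theorem is the memory of the filter, since a trial point must avoid the regions excluded by earlier iterations. The proof in [12] controls these regions with exact penalty functions for three coupled parameter values. It has six lemmas, two of them adapted from Conn, Gould, and Toint [4]. It also treats up to four consecutive steps as one corrected step, and it ends with a simultaneous induction on three statements.

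In this paper we replace that argument by a comparison of two distances in the plane of constraint violation and objective value. Let $r_k$ be the distance from the $k$-th iterate to the solution.

- The corrected trial point of iteration $k$ lies within $o(r_k^2)$ of the optimal pair.
- The region excluded by iteration $l$ stays at least a fixed multiple of $r_l^2$ away from that pair.

Late in the run, therefore, the filter cannot block the corrected step from an iterate that is the closest one so far. A full step from such an iterate produces another such iterate, and the theorem follows. No external result is needed beyond elementary calculus and linear algebra.

The algorithm and the theorem are due to [12]. So are the estimate for the corrected constraint violation and the idea of using the switching condition to make the infeasibility negligible in the Armijo test. The estimate for the Newton step is classical [1, 5], as are quadratic growth at a second order sufficient point [2] and the role of an Armijo constant below $\frac12$ [5]. Starting the induction at a best iterate has a precursor in [12], where it starts on first entry into a level set of a penalty function. Our contribution is to compare trial points and filter entries directly through $r_k$, which makes the penalty function arguments unnecessary.

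Ulbrich [10] obtains superlinear convergence without corrections by placing the Lagrangian in the filter. As we recall it, his analysis also uses quadratic growth, for an auxiliary merit function. Chin [3] proves a two-step superlinear rate for another line search filter method, and nonmonotone filters are analyzed in [7, 9]. These works treat different algorithms, and we know of no earlier simplification of the proof in [12]. Step acceptance remains an obstacle for newer variants: the local analysis in [13], for instance, assumes that full steps are accepted.

Sections 2 and 3 describe the method and its correction steps, and Section 4 contains the whole proof. Section 5 explains the boundedness requirement on the correction matrices.

*Notation.* Throughout, $\|\cdot\|$ is a fixed norm. For vectors or matrices $v_k$, we write $v_k=O(t_k)$ if $\|v_k\|\le\beta t_k$ for a constant $\beta$ and all large $k$. We write $v_k=o(t_k)$ if this is true for every $\beta>0$. Both symbols are also used along subsequences.

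## 2 The Line Search Filter Method

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $m<n$. Put $g:=\nabla f$, $A:=\nabla c$, $\theta(x):=\|c(x)\|$, and $\mathcal L(x,\lambda):=f(x)+\lambda^Tc(x)$. The KKT conditions are

$$g(x)+A(x)\lambda=0,\qquad c(x)=0. \tag{2}$$

A subscript $k$ on $f,g,c,A,\theta$ means evaluation at the iterate $x_k$. Given a symmetric approximation $H_k$ to the Hessian of the Lagrangian, the search direction $d_k$ solves

$$\begin{bmatrix}H_k&A_k\\A_k^T&0\end{bmatrix}\begin{pmatrix}d_k\\\lambda_k^+\end{pmatrix}=-\begin{pmatrix}g_k\\c_k\end{pmatrix}. \tag{3}$$

A step size $\alpha\in(0,1]$ satisfies the *switching condition* if

$$g_k^Td_k<0\qquad\text{and}\qquad\alpha\,[-g_k^Td_k]^{s_f}>\delta\,\theta_k^{s_\theta}. \tag{4}$$

A trial point $x$ with step size $\alpha$ is *acceptable* if it passes two tests. First, $(\theta(x),f(x))$ must lie outside the current *filter* $\mathcal F_k\subseteq\mathbb R^2$. Second, if (4) holds, $x$ must satisfy the Armijo condition

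$$f(x)\le f_k+\eta_f\,\alpha\,g_k^Td_k, \tag{5}$$

and if (4) fails, it must satisfy

$$\theta(x)\le(1-\gamma_\theta)\theta_k\qquad\text{or}\qquad f(x)\le f_k-\gamma_f\theta_k. \tag{6}$$

To *augment* the filter in iteration $k$ is to set $\mathcal F_{k+1}:=\mathcal F_k\cup\mathcal G_k$, where

$$\mathcal G_k:=\{(\theta,f):\ \theta\ge(1-\gamma_\theta)\theta_k\ \text{ and }\ f\ge f_k-\gamma_f\theta_k\}. \tag{7}$$

In particular, (6) holds whenever $(\theta(x),f(x))\notin\mathcal G_k$.

Backtracking is abandoned once the step size falls below

$$\alpha_k^{\min}:=\gamma_\alpha\cdot\begin{cases}\min\Big\{\gamma_\theta,\ \dfrac{\gamma_f\theta_k}{-g_k^Td_k},\ \dfrac{\delta\theta_k^{s_\theta}}{[-g_k^Td_k]^{s_f}}\Big\}&\text{if }g_k^Td_k<0,\\[2mm]\gamma_\theta&\text{otherwise.}\end{cases} \tag{8}$$

For the constants chosen below we have $\alpha_k^{\min}<1$, so the unit step size is always tried.

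## 3 Second Order Correction Steps

When $x_k+d_k$ is not acceptable, the method next tries

$$\bar x_{k+1}:=x_k+d_k+d_k^{\rm soc},$$

with the correction $d_k^{\rm soc}$ determined by

$$\begin{bmatrix}H_k^{\rm soc}&A_k^{\rm soc}\\(A_k^{\rm soc})^T&0\end{bmatrix}\begin{pmatrix}d_k^{\rm soc}\\\lambda_k^{\rm soc}\end{pmatrix}=-\begin{pmatrix}g_k^{\rm soc}\\c(x_k+d_k)+c_k^{\rm soc}\end{pmatrix}. \tag{9}$$

Here $H_k^{\rm soc}$ is symmetric, and the remaining data are required to satisfy

$$g_k^{\rm soc}=o(\|d_k\|),\qquad A_k^{\rm soc}-A_k=O(\|d_k\|),\qquad c_k^{\rm soc}=o(\|d_k\|^2). \tag{10}$$

One example is the least-squares correction, with $H_k^{\rm soc}=I$, $A_k^{\rm soc}=A_k$, $g_k^{\rm soc}=0$, and $c_k^{\rm soc}=0$.

The following is Algorithm I of [12] in condensed form. The only change is that we allow $s_f>s_\theta$, where [12] requires $s_f>2s_\theta$.

**Algorithm I**

*Given:* $x_0$; $\theta_{\max}\in(\theta_0,\infty]$; $\gamma_\theta,\gamma_f\in(0,1)$; $\delta>0$; $\gamma_\alpha\in(0,1]$; $s_f>s_\theta>1$; $\eta_f\in(0,\frac12)$; $0<\tau_1\le\tau_2<1$.

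Set $\mathcal F_0:=\{(\theta,f):\theta\ge\theta_{\max}\}$, and for $k=0,1,2,\dots$ do the following.

1. *Termination.* Stop if $x_k$ satisfies (2) for some $\lambda$.
2. *Search direction.* Solve (3). If the system is found to be singular or too ill-conditioned, go to Step 6.
3. *Full steps.* Test $x_k+d_k$, and if necessary $\bar x_{k+1}$, both with step size $\alpha_{k,0}=1$. If one is acceptable, take it as $x_{k+1}$ and go to Step 5.
4. *Backtracking.* For $l=1,2,\dots$, choose $\alpha_{k,l}\in[\tau_1\alpha_{k,l-1},\tau_2\alpha_{k,l-1}]$. If $\alpha_{k,l}<\alpha_k^{\min}$, go to Step 6. Otherwise, if $x_k+\alpha_{k,l}d_k$ is acceptable with step size $\alpha_{k,l}$, take it as $x_{k+1}$ and go to Step 5.
5. *Filter update.* If the accepted step size satisfies (4), set $\mathcal F_{k+1}:=\mathcal F_k$. Otherwise augment the filter. Begin the next iteration.
6. *Restoration.* By reducing $\theta$, find a point $x_{k+1}$ that satisfies (6) and has $(\theta_{k+1},f_{k+1})\notin\mathcal F_k$. Augment the filter and begin the next iteration.

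## 4 Local Convergence Analysis

We work under the hypotheses of [12], with the boundedness in (L4) made explicit (see Section 5).

**Assumptions L.** *Algorithm I produces an infinite sequence $\{x_k\}$ with limit $x_*$, a local solution of (1). Moreover:*

- **(L1)** *Near $x_*$, both $f$ and $c$ are of class $C^2$.*
- **(L2)** *The conditions (2) hold at $x_*$ with a multiplier $\lambda_*$, the matrix $A_*:=A(x_*)$ has rank $m$, and $W_*:=\nabla^2_{xx}\mathcal L(x_*,\lambda_*)$ is positive definite on the null space of $A_*^T$.*
- **(L3)** *The matrices $H_k$ are bounded, and uniformly positive definite on the null spaces of $A_k^T$.*
- **(L4)** *The matrices $H_k^{\rm soc}$ are bounded, and uniformly positive definite on the null spaces of $(A_k^{\rm soc})^T$. The conditions (10) hold.*
- **(L5)** *With $W_k:=\nabla^2_{xx}\mathcal L(x_k,\lambda_*)$, we have $(W_k-H_k)d_k=o(\|d_k\|)$.*
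- **(L6)** *For some $\theta_{\rm inc}>0$, Step 2 never calls the restoration phase when $\theta_k\le\theta_{\rm inc}$.*

Adding a constant to $f$ does not affect the method, so we normalize $f(x_*)=0$. We write

$$e_k:=x_k-x_*,\qquad r_k:=\|e_k\|.$$

Then $r_k\to0$, and $r_k>0$ because the algorithm does not stop. By (L6), $d_k$ is computed for all large $k$. In iterations that do not call for a correction, we let $d_k^{\rm soc}$ be the least-squares correction, so that $\bar x_{k+1}$ is defined for all large $k$.

Since $\nabla_x\mathcal L(x_*,\lambda_*)=0$ and $c(x_*)=0$, Taylor's theorem gives, as $e:=x-x_*\to0$,

$$f(x)+\lambda_*^Tc(x)=\tfrac12e^TW_*e+o(\|e\|^2), \tag{11a}$$

$$g(x)+A(x)\lambda_*=W_*e+o(\|e\|), \tag{11b}$$

$$c(x)=A(x)^Te+o(\|e\|). \tag{11c}$$

We also record that

$$\text{the filter is augmented in iteration }k\quad\Longrightarrow\quad\theta_k>0. \tag{12}$$

Indeed, let $\theta_k=0$. Then $d_k$ is computed by (L6), and $d_k\ne0$, since otherwise (3) would make $x_k$ a KKT point. From (3) and (L3) we get $A_k^Td_k=0$ and $g_k^Td_k=-d_k^TH_kd_k<0$. Hence $\alpha_k^{\min}=0$ and every step size satisfies (4). So Step 6 is not reached, and Step 5 leaves the filter unchanged.

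The first lemma locates the two full trial points.

**Lemma 1** *Under Assumptions L,*

$$e_k+d_k=o(r_k),\qquad d_k^{\rm soc}=o(r_k), \tag{13a}$$

$$\theta(\bar x_{k+1})=o(r_k^2),\qquad f(\bar x_{k+1})=o(r_k^2). \tag{13b}$$

**Proof.** Let $C_k\to A_*$, and let $B_k$ be bounded and uniformly positive definite on the null space of $C_k^T$. Then

$$B_ku_k+C_kv_k=a_k,\quad C_k^Tu_k=b_k\qquad\Longrightarrow\qquad u_k=O(\|a_k\|+\|b_k\|). \tag{14}$$

To see this, put $q_k:=C_k(C_k^TC_k)^{-1}b_k=O(\|b_k\|)$. The vector $p_k:=u_k-q_k$ satisfies $C_k^Tp_k=0$, so $p_k^TB_kp_k=p_k^T(a_k-B_kq_k)$. This gives $p_k=O(\|a_k\|+\|b_k\|)$.

By (L5) and $W_k\to W_*$, we have $H_kd_k=W_*d_k+o(\|d_k\|)$. Together with (11b) and (11c), this turns (3) into

$$W_*(e_k+d_k)+A_k(\lambda_k^+-\lambda_*)=o(r_k+\|d_k\|),\qquad A_k^T(e_k+d_k)=o(r_k). \tag{15}$$

By (L2) and $A_k\to A_*$, the matrix $W_*$ is uniformly positive definite on the null space of $A_k^T$ for large $k$. Thus (14) yields $e_k+d_k=o(r_k+\|d_k\|)$. It follows that $d_k=O(r_k)$, and then that $e_k+d_k=o(r_k)$.

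Since $c_k+A_k^Td_k=0$, we have $c(x_k+d_k)=O(r_k^2)$. By (10), the right hand side of (9) is therefore $o(r_k)$, and $A_k^{\rm soc}\to A_*$. A second use of (14) gives $d_k^{\rm soc}=o(r_k)$.

On the segment from $x_k+d_k$ to $\bar x_{k+1}$ we have $A(\cdot)=A_k^{\rm soc}+O(r_k)$. Hence

$$c(\bar x_{k+1})=c(x_k+d_k)+(A_k^{\rm soc})^Td_k^{\rm soc}+o(r_k^2)\overset{(9)}{=}-c_k^{\rm soc}+o(r_k^2)\overset{(10)}{=}o(r_k^2).$$

As $\bar x_{k+1}-x_*=o(r_k)$, the expansion (11a) now gives $f(\bar x_{k+1})=o(r_k^2)$. $\square$

The next lemma keeps the corner of $\mathcal G_k$ away from the optimal pair $(0,0)$.

**Lemma 2** *Under Assumptions L, there is $\mu>0$ such that, for all large $k$,*

$$\psi_k:=\max\{(1-\gamma_\theta)\theta_k,\ f_k-\gamma_f\theta_k\}\ \ge\ \mu r_k^2. \tag{16}$$

**Proof.** If not, then $\limsup\psi_k/r_k^2\le0$ along a subsequence, on which we may also assume $e_k/r_k\to u\ne0$. On this subsequence, $\theta_k=o(r_k^2)$ and $\limsup f_k/r_k^2\le0$. Dividing (11c) by $r_k$ and (11a) by $r_k^2$, we obtain in the limit $A_*^Tu=0$ and $u^TW_*u\le0$. This contradicts (L2). $\square$

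The same bound settles the Armijo test.

**Lemma 3** *Under Assumptions L, for all large $k$ such that $\alpha=1$ satisfies (4), the point $\bar x_{k+1}$ satisfies (5) with $\alpha=1$.*

**Proof.** We consider only those $k$ for which $\alpha=1$ satisfies (4), and may assume that there are infinitely many. From $A_k^Td_k=-c_k$, (11b), and (13a),

$$g_k^Td_k=(g_k+A_k\lambda_*)^Td_k+\lambda_*^Tc_k=-e_k^TW_*e_k+O(\theta_k)+o(r_k^2). \tag{17}$$

In particular $g_k^Td_k\to0$. Since $s_f>s_\theta$, condition (4) gives $\theta_k=o(|g_k^Td_k|)=o(r_k^2+\theta_k)$, and so $\theta_k=o(r_k^2)$.

For large $k$, the maximum in (16) is therefore attained by its second entry, so $f_k\ge\mu r_k^2$. Also, (17) and (11a) now give $g_k^Td_k=-2f_k+o(r_k^2)$. Using (13b) and $\eta_f<\frac12$, we conclude that

$$f_k+\eta_fg_k^Td_k-f(\bar x_{k+1})=(1-2\eta_f)f_k+o(r_k^2)>0$$

for large $k$. $\square$

We can now prove the theorem of Wächter and Biegler.

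**Theorem 1** *Under Assumptions L, every sufficiently late iteration of Algorithm I takes a full step, that is, $x_{k+1}=x_k+d_k$ or $x_{k+1}=x_k+d_k+d_k^{\rm soc}$. Moreover, $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

**Proof.** By (12), $\psi_l>0$ in every iteration $l$ that augments the filter. Lemma 2 leaves out only finitely many indices. After decreasing $\mu$, we may therefore assume that $\psi_l\ge\mu r_l^2$ in all augmenting iterations, and also that $\theta_{\max}\ge\mu r_0^2$. Every pair $(\theta,f)\in\mathcal G_l$ has $\max\{\theta,f\}\ge\psi_l$. Consequently, for all large $k$,

$$\max\{\theta,f\}\ \ge\ \mu\min_{l\le k}r_l^2\qquad\text{for all }(\theta,f)\in\mathcal F_k\cup\mathcal G_k. \tag{18}$$

Choose $K$ so that for every $k\ge K$ the bound (18), the conclusion of Lemma 3, and $\theta_k\le\theta_{\rm inc}$ all hold. By Lemma 1 we may also require that, for $k\ge K$,

$$\max\{\theta(\bar x_{k+1}),f(\bar x_{k+1})\}<\mu r_k^2, \tag{19a}$$

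$$\|x_k+d_k-x_*\|<r_k,\qquad\|\bar x_{k+1}-x_*\|<r_k. \tag{19b}$$

Call $k$ a *record* if $r_k=\min_{l\le k}r_l$. Because $r_k>0$ and $r_k\to0$, there is a record $k\ge K$.

For any record $k\ge K$, (18) and (19a) place $(\theta(\bar x_{k+1}),f(\bar x_{k+1}))$ outside $\mathcal F_k\cup\mathcal G_k$. So $\bar x_{k+1}$ passes the filter test and satisfies (6). If (4) holds for $\alpha=1$, it also satisfies (5), by Lemma 3. Hence $\bar x_{k+1}$ is acceptable. By (L6) the algorithm reaches Step 3, where it takes $x_k+d_k$ or $\bar x_{k+1}$. In either case (19b) gives $r_{k+1}<r_k$, so $k+1$ is again a record.

By induction, all later iterations take full steps, and (13a) gives $r_{k+1}=o(r_k)$. $\square$

**Remark 1** *Suppose in addition that the second derivatives of $f$ and $c$ are Lipschitz continuous near $x_*$, and that $(W_k-H_k)d_k$ and $g_k^{\rm soc}$ are $O(\|d_k\|^2)$. Then the right hand sides of (15) and (9) are $O(r_k^2)$, and (14) shows that the convergence is quadratic.*

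## 5 Boundedness of the Correction Matrices

Assumption (L4) in [12] does not list boundedness of $H_k^{\rm soc}$. It enters tacitly in the proof of Lemma 1 of that paper, which asserts that the matrices in (9) have uniformly bounded inverses. We use boundedness only to deduce $d_k^{\rm soc}=o(r_k)$ from (9), so our proof is equally valid if bounded inverses are assumed instead.

If neither property is assumed, the theorem is false. Let $x=(u,v)$ and

$$f(x)=2u^2-v,\qquad c(x)=v-u^2,\qquad\eta_f=\tfrac14.$$

Then $x_*=0$ and $\lambda_*=1$, and we take $H_k=W_*=\operatorname{diag}(2,0)$. At $x_k=(t,t^2)$ with $0<t\le1$, we find

$$\theta_k=0,\qquad f_k=t^2,\qquad d_k=(-t,-2t^2),\qquad g_k^Td_k=-2t^2.$$

So (4) holds. The point $x_k+d_k=(0,-t^2)$ has objective value $t^2$ and fails (5).

For the correction, choose

$$g_k^{\rm soc}=0,\qquad c_k^{\rm soc}=0,\qquad A_k^{\rm soc}=(-t/2,\ 1)^T,\qquad H_k^{\rm soc}=ww^T\ \text{ with }\ w=(5,\,-2/t)^T.$$

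These data satisfy (10). The null space of $(A_k^{\rm soc})^T$ is spanned by $z=(1,t/2)^T$, and $z^TH_k^{\rm soc}z=16$. Thus all parts of (L4) hold except boundedness.

The solution of (9) is $d_k^{\rm soc}=(t/2,\,5t^2/4)$ with $\lambda_k^{\rm soc}=0$. The corrected point $\bar x_{k+1}=(t/2,\,t^2/4)$ is feasible, and its objective value $t^2/4$ satisfies (5). Starting from $x_0=(1,1)$, the filter is never augmented and $x_k=(2^{-k},4^{-k})$. The convergence is only linear.

## 6 Conclusions

Under Assumptions L, fast local convergence of the line search filter method follows from two estimates. The corrected step comes within $o(r_k^2)$ of the optimal pair, while the filter stays at least a multiple of $\min_{l\le k}r_l^2$ away from it. The local proof needs no penalty function and no analysis of several consecutive steps, and it holds for all switching exponents with $s_f>s_\theta>1$.
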